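# Polynomial Filter Updates for a Scalar Polynomial Sensor in Gaussian Noise: Sharp Exponents and Error Floors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Darling's intrinsic filter replaces the linear Kalman update by a quadratic function of the innovation. We determine what is gained by raising the degree further, when the state is Gaussian and there is one scalar observation, a polynomial of the state plus independent Gaussian noise. Let $e_d$ be the $L^2$ distance from the conditional mean of a polynomial quantity to the updates of degree $d$.

In Darling's model the sensor and the estimated quantity are both quadratic. Unless the conditional mean is affine, we prove that $e_d=d^{-\kappa+o(1)}$ when the quadratic form of the sensor is indefinite, and $e_d=\exp\{-(c+o(1))d^{1/3}\}$ when it is semi-definite. Both constants are given explicitly in terms of the complex pole of the conditional mean nearest to the real axis.

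For sensors of higher degree there is always a pole when the noiseless observation is estimated, and there is one for an open dense set of prior means when the state is estimated. Given a pole, quartic sensors allow at best $\exp\{-O((\log d)^{2/3})\}$, while for degree 3 or at least 5 the error does **not** tend to zero. When the noiseless observation is estimated at small noise level $\gamma$, this floor is $\exp\{-\Theta(\gamma^{-2})\}$.

**AMS SUBJECT CLASSIFICATION:** Primary: 60G35, 41A25. Secondary: 31A15, 44A60

**KEY WORDS:** nonlinear filter, polynomial update, conditional expectation, Gaussian quadratic form, weighted approximation, Green function

# 1 Overview

## 1.1 Polynomial Updates

The GI Filter of Darling [7] rests on Proposition 4.2 of Darling [8]. That proposition concerns

$$X=Z+\lambda(U\otimes U),\qquad Y=V+\theta(U\otimes U), \tag{1}$$

where $U,V,Z$ are jointly Normal, $U$ has mean zero, and $\lambda,\theta$ are symmetric bilinear maps. It approximates $\mathrm E[X|Y]$ by a quadratic polynomial in $Y$, with an error of order $\gamma^4$, in a weak sense, when the covariances are of order $\gamma^2$.

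The obvious way to improve this formula is to add terms of higher degree. We ask how far that can go when every coefficient is chosen optimally. Put $m(y)\equiv\mathrm E[X|Y=y]$ and

$$e_d\equiv\min_{\deg P\le d}\ \big(\mathrm E|m(Y)-P(Y)|^2\big)^{1/2}.$$

Thus $e_d^2$ is the excess mean square error of the best update of degree $d$ over the Bayes estimate. We use this criterion throughout, in place of the weak one.

## 1.2 The Model

Let $(\xi,\xi_0)$ be standard Normal in $\mathbb R^p\times\mathbb R$. The **observation** is the scalar

$$Y\equiv\psi(\xi)+\sigma\xi_0,\qquad\sigma>0, \tag{2}$$

where the **sensor** $\psi$ is a real polynomial of degree $n\ge2$. The quantity $X$ to be estimated is any real polynomial in $(\xi,\xi_0)$, possibly vector-valued.

This includes (1) when $V$ is scalar, $\mathrm{Var}(V|U)>0$, and the quadratic term of $Y$ is non-zero. It is also an instance of the setting of Theorem 6.3 of [8], with a Brownian state and constant observation variance. Both induced geometries are then flat, and the intrinsic innovation is $Y$ minus a constant. Vector observations are not treated here.

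Let $\psi_n$ be the leading form of $\psi$, and let $\theta_+$ and $-\theta_-$ be its maximum and minimum on the unit sphere. We make two normalizations.

- Replacing $Y$ by $-Y$ if necessary, we assume $\theta_+\ge\theta_-$, so that $\theta_+>0$.
- If $n=2$ and $\psi_2\ge0$, we rotate $(\xi,\xi_0)$ so that the linear part of $\psi$ along the kernel of $\psi_2$ is included in $\sigma\xi_0$. Then $\psi$ is bounded below.

The tails of $Y$ are governed by

$$I(y)\equiv\min_\xi H(\xi,y),\qquad H(\xi,y)\equiv\frac{|\xi|^2}2+\frac{(y-\psi(\xi))^2}{2\sigma^2}.$$

Lemma 2.2 shows that

$$I(y)\sim Ay^{2/n}\quad(y\to+\infty),\qquad I(y)\sim B|y|^\alpha\quad(y\to-\infty), \tag{3}$$

with $A=\frac12\theta_+^{-2/n}$, $B>0$ and $2/n\le\alpha\le2$. In the two commonest situations,

$$(\alpha,B)=\Big(\frac2n,\ \frac12\theta_-^{-2/n}\Big)\ \text{ if }\theta_->0;\qquad(\alpha,B)=\Big(2,\ \frac1{2\sigma^2}\Big)\ \text{ if }\inf\psi>-\infty. \tag{4}$$

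## 1.3 Rates of Convergence

The function $m$ extends meromorphically to the complex plane. Define

$$\tau\equiv\inf\{|\mathrm{Im}\,z|:\ z\text{ is a pole of }m\},$$

with $\tau=\infty$ if there is no pole. Every sensor falls into one of five cases. In the table, $k\equiv B\,\Gamma(\alpha+1)/\big(2\sqrt\pi\,\Gamma(\alpha+\tfrac12)\big)$.

| Case | Sensor | Example | $T_d$ |
|---|---|---|---|
| 1 | $n=2$, $\psi_2$ semi-definite | $\xi_1+\xi_1^2$ | $\left(\frac{9ABd}{2\pi}\right)^{1/3}$ |
| 2 | $n=2$, $\psi_2$ indefinite | $\xi_1+\xi_1\xi_2$ | $\frac{A+B}{2\pi}\log d$ |
| 3 | $n=4$, $\alpha>1$ | $\xi_1+\xi_1^4$ | $\frac{2\alpha-1}{2\alpha-2}\,k^{\frac1{2\alpha-1}}\left(\frac{A\log d}{2\pi}\right)^{\frac{2\alpha-2}{2\alpha-1}}$ |
| 4 | $n=4$, $\alpha=1$ | $\xi_1^4-\xi_2^2$ | $\frac B\pi\log\log d$ |
| 5 | $n=3$; or $n\ge5$; or $n=4$, $\alpha<1$ | $\xi_1+\xi_1^3$ | see Section 1.4 |

The main result, Theorem 4.2, says that in Cases 1–4 we have $e_d\to0$ and

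$$\lim_{d\to\infty}\frac{-\log e_d}{T_d}=\tau. \tag{5}$$

Proposition 2.5 gives conditions under which $0<\tau<\infty$. In the model (1), with the restrictions of Section 1.2, they hold unless $m$ is affine. For a quadratic sensor, therefore, the signature of the second fundamental form $\nabla d\psi$ decides the cost of an accuracy $\varepsilon$. The degree needed is of order $\log^3(1/\varepsilon)$ if the form is semi-definite, and is a power of $1/\varepsilon$ if it is indefinite.

For quartic sensors that are unbounded in both directions, we do not prove in general that $\tau>0$. Formula (5) holds in Cases 3 and 4 regardless.

## 1.4 Error Floors

Theorem 5.2 shows that in Case 5 the error stays bounded away from zero whenever $m$ has a pole. Thus a cubic sensor is worse than a positive quartic one.

If $(\xi,\xi_0)$ is multiplied by a small number $\gamma$ and the noiseless observation is estimated, the floor lies between $e^{-C/\gamma^2}$ and $e^{-c/\gamma^2}$. The lower bound holds however the degree depends on $\gamma$.

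## 1.5 Earlier Work

For recent polynomial updates, see Cherian and Servadio [6]. Vondřejc and Matthies [16] report a numerical example in which high degree brings little benefit.

The closest theoretical work we know is that of Alghamdi and Calmon [2], on estimating a signal in additive Gaussian noise. They show that the conditional mean is a polynomial only for Gaussian or constant signals. They also show that $e_d$ decays faster than every power of $d$ for a class of compactly supported signals. Case 2 shows that such decay already fails for Gaussian quadratic forms, and (5) gives matching upper and lower exponents.

The mechanism behind the floor is classical. Polynomials fail to be dense under Krein's condition (see Akhiezer [1]), and Berg [3] found which powers of a Normal variable are determined by their moments. Ernst et al. [10] drew the consequences for polynomial chaos. What is added here is that the conditional mean lies outside the closure of the polynomials, and by how much.

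Complex singularities govern Hermite and Laguerre expansions; see Hille [11] and Szász and Yeardley [15]. The scale $\log d$ is familiar for two-sided exponential weights; see Lubinsky [13] and Bizeul and Klartag [4]. We treat Cases 1–4 together by using a formula of Buyarov and Rakhmanov [5] in reverse, choosing the supports first and computing the weight from them. The use of an $L^2$ extension theorem to produce nearly extremal functions follows Demailly [9].

# 2 The Conditional Mean in the Complex Plane

This section locates the poles of $m$ and bounds $m$ away from them.

## 2.1 Notation

We write $z=x+i\eta$. The letters $c,C$ denote positive constants which may change from line to line, and which never depend on $d$. It suffices to treat real-valued $X$, since $e_d^2$ is additive over components and $\tau$ is the minimum over components.

Eliminating $\xi_0$, write $X=\phi(\xi,Y)$ with $\phi$ a polynomial. Then $m=h/f$, where $f$ is the density of $Y$ and

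$$f(z)=c_0\int e^{-H(\xi,z)}d\xi,\qquad h(z)=c_0\int\phi(\xi,z)\,e^{-H(\xi,z)}d\xi. \tag{6}$$

Since

$$\mathrm{Re}\,H(\xi,z)=H(\xi,x)-\eta^2/2\sigma^2, \tag{7}$$

both functions are entire, of order at most 2. The poles of $m$ are non-real and occur in conjugate pairs. We shall use the standard fact that an entire quotient of two such functions also has order at most 2 (Levin [12], Chapter I).

The norm $\|\cdot\|$ is that of $L^2(f(y)\,dy)$.

## 2.2 Lemma (Tails)

*Formulas (3) and (4) hold, and $I''$ exists and is bounded for large $|y|$. Moreover*

$$|f(z)|+|h(z)|\le(2+|z|)^Ce^{\eta^2/2\sigma^2-I(x)},\qquad f(x)\ge(2+|x|)^{-C}e^{-I(x)}. \tag{8}$$

**Proof:** For large $|y|$ we have $c|y|^{2/n}\le I(y)\le Cy^2$. By the Tarski–Seidenberg theorem $I$ is semi-algebraic, so it has convergent Puiseux expansions at $\pm\infty$. Their leading exponents lie in $[2/n,2]$. This gives power asymptotics and the bound on $I''$.

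Let $y\to+\infty$. Solving $\psi(\xi)=y$ along a direction which maximizes $\psi_n$ gives $I(y)\le(A+o(1))y^{2/n}$. A minimizer therefore has $|\xi|+|y-\psi(\xi)|=O(y^{1/n})$, whence $\theta_+|\xi|^n\ge y-o(y)$. This identifies $A$, and the same argument applied to $-Y$ gives the first part of (4). The second part is immediate from the definition of $I$.

The upper bound in (8) follows from (7) and $H(\xi,x)\ge\max\{I(x),|\xi|^2/2\}$. For the lower bound, a minimizer has norm $O(1+|x|)$, and $\nabla_\xi H$ is a polynomial. Hence $H(\cdot,x)\le I(x)+1$ on a ball of radius $(2+|x|)^{-C}$. ◊

## 2.3 Lemma (Growth in a Strip)

*If $0<b<\tau$, then $|m(z)|\le(2+|z|)^C$ for $|\eta|\le b$.*

**Proof:** Fix $b'\in(b,\tau)$ and let $|x|$ be large. On the disc $|\zeta|\le b'$ put

$$F(\zeta)\equiv f(x+\zeta)e^{I(x)+\zeta I'(x)},\qquad G(\zeta)\equiv h(x+\zeta)e^{I(x)+\zeta I'(x)}.$$

By Lemma 2.2, $|F|+|G|\le|x|^C$ and $F(0)\ge|x|^{-C}$. Jensen's formula then bounds the mean of $\log^+(1/|F|)$ over the boundary circle by $C\log|x|$. The same bound follows for the mean of $\log^+|G/F|$.

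Since $G/F=m(x+\cdot)$ is holomorphic on the disc, the Poisson inequality gives $\log|m(x+\zeta)|\le C\log|x|$ for $|\zeta|\le b$. ◊

A strip of height $\tau$ will not be enough for the sharp constants. On the right we need more room.

## 2.4 Lemma (The Right Tail)

*Let $n\in\{2,4\}$. Put $\beta\equiv0$ if $n=2$, and $\beta\equiv1/4$ if $n=4$. For every $K>0$ there is $x_K\ge1$ such that*

$$|f(z)|\ge f(x)/2,\qquad|m(z)|\le x^C,\qquad\text{whenever }x\ge x_K,\ |\eta|\le Kx^\beta.$$

**Proof: Step I.** Put $\rho\equiv x^{1/n}$. Then $|\eta|\le K\rho$, and $f(x)\ge e^{-2A\rho^2}$ for large $x$. By (7), we can choose $K'\ge2K$ so that the set

$$\{|\xi|\ge K'\rho\}\cup\{|\psi(\xi)-x|\ge K'\rho\}$$

contributes $o(f(x))$ to the integrals (6), even with absolute values inside.

Write $\xi=r\omega$ with $|\omega|=1$. For large $x$, the whole ray in direction $\omega$ lies in this negligible set unless $\omega$ belongs to $\mathcal E\equiv\{\psi_n\ge\frac12K'^{-n}\}$.

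For $\omega\in\mathcal E$ and large $s$, the equation $\psi(r\omega)=s$ has exactly one positive solution,

$$r_\omega(s)=(s/\psi_n(\omega))^{1/n}\big(1+O(|s|^{-1/n})\big).$$

It continues holomorphically to a right half-plane with the same estimate, uniformly in $\omega$. Setting $f_\omega\equiv r_\omega^{p-1}r_\omega'e^{-r_\omega^2/2}$, we obtain

$$f(z)=c_0\int_{\mathcal E}\int_{x-K'\rho}^{x+K'\rho}f_\omega(s)\,e^{-(z-s)^2/2\sigma^2}\,ds\,d\omega+o(f(x)). \tag{9}$$

**Step II.** On $|s-x|\le x/2$, Cauchy's estimate gives $f_\omega'/f_\omega=-a_\omega+O(x^{-1/2})$. Here $a_\omega\equiv1/(2\psi_2(\omega))$ if $n=2$, and $a_\omega\equiv0$ if $n=4$.

Move the inner path in (9) to the line $\mathrm{Im}\,s=\eta$. The two vertical sides contribute at most $f_\omega(x)e^{-c\rho^2+O(\rho)}$, because $K'\ge2K$. Since $\eta x^{-1/2}\to0$, the inner integral equals

$$\sqrt{2\pi}\,\sigma f_\omega(x)\big(e^{-ia_\omega\eta+a_\omega^2\sigma^2/2}+o(1)\big),$$

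uniformly in $\omega$ and $\eta$.

If $n=4$, comparison with $\eta=0$ gives $f(z)=(1+o(1))f(x)$. If $n=2$, the weights $f_\omega(x)=e^{-(a_\omega+o(1))x}$ concentrate where $a_\omega$ is close to its minimum $A$. As $|\eta|\le K$, we get $f(z)=(e^{-iA\eta}+o(1))f(x)$.

The integral for $h$ carries the extra holomorphic factor $\phi(r_\omega(s)\omega,z)=O(x^C)$. The same change of path therefore gives $|h(z)|\le x^Cf(x)$. ◊

## 2.5 Proposition (Poles)

*(i) If $n=2$, or if $n=4$ and $\psi$ is bounded below, then $\tau>0$.*

*(ii) If $X=\psi(\xi)$, then $\tau<\infty$.*

*(iii) If $n=2$ and $X$ has degree at most 2 in $(\xi,\xi_0)$, then either $m$ is affine or $\tau<\infty$.*

*(iv) Let $X=\mu+\xi$ and $Y=\psi(X)+\sigma\xi_0$. Then $\tau<\infty$ for an open dense set of prior means $\mu\in\mathbb R^p$.*

**Proof: (i)** It suffices to show that $f$ has finitely many zeros with $|\eta|\le1$. Lemma 2.4 deals with $x\to+\infty$. Its proof uses only that $\psi_n$ is somewhere positive, so it also deals with $x\to-\infty$ when $\psi_2$ is indefinite.

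In the remaining cases $\psi$ is bounded below, and

$$|f(z)|=f(x)\,e^{\eta^2/2\sigma^2}\,\big|\mathrm E[e^{i\eta\psi(\xi)/\sigma^2}\mid Y=x]\big|.$$

The conditional law of $\psi(\xi)$ is obtained by tilting a fixed finite measure by $e^{xs/\sigma^2}$. It concentrates at $\inf\psi$ as $x\to-\infty$, so the last factor tends to 1, uniformly for $|\eta|\le1$.

**(ii)** Differentiating (6) gives Tweedie's formula

$$m(z)=z+\sigma^2f'(z)/f(z). \tag{10}$$

Every zero of $f$ is therefore a pole. If $f$ had no zero, Hadamard's theorem would make it a Normal density, contrary to (3) and (8).

**(iii)** Suppose that $m$ is entire. After a rotation of $(\xi,\xi_0)$ and an affine change of $Y$, we have $Y=\xi_0+\sum_{j=1}^r\theta_j(\xi_j+c_j)^2$, with all $\theta_j\ne0$. Gaussian integration gives

$$\mathrm E\,e^{itY}=e^{-t^2/2}\ell(t),\qquad\mathrm E[Xe^{itY}]=e^{-t^2/2}\ell(t)G(t),$$

$$\ell(t)\equiv\prod_{j=1}^r(1-2i\theta_jt)^{-1/2}\exp\frac{i\theta_jc_j^2t}{1-2i\theta_jt}.$$

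Here $G$ is rational, with poles only at the points $1/(2i\theta_j)$. On $\mathrm{Re}\,t\ge1$ the function $\ell$ is holomorphic and bounded, and at infinity it is asymptotic to a non-zero multiple of $t^{-r/2}$. By Fourier inversion,

$$2\pi e^{z^2/2}f(z)=\int_{\mathbb R}e^{-(t-t_*)^2/2}\ell(t)\,dt,\qquad t_*\equiv\eta-ix.$$

Take $\eta=\sqrt3\,|x|\to\infty$. Deform the path so that it runs from $-\infty$ to $1$, then vertically to $1-ix$, then horizontally through $t_*$.

On the first two pieces $\mathrm{Re}(t-t_*)^2\ge(\eta-\mathrm{Re}\,t)^2-x^2$, so they contribute $O(e^{-cx^2})$. The third contributes $(\sqrt{2\pi}+o(1))\ell(t_*)$. The corresponding integral for $h$ is $O(|z|^C)$.

Using conjugation, and (8) on the real axis, we find that $m$ has polynomial growth on the six rays $\arg z\in(\pi/3)\mathbb Z$. Its order is at most 2, so by the Phragmén–Lindelöf principle it is a polynomial.

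Finally, $|X|$ has a finite exponential moment, and by Jensen's inequality so has $|m(Y)|$. Since $f(y)\ge e^{-Cy}$ for large $y$, the degree of $m$ is at most 1.

**(iv)** Now $m_\mu=\mu+\nabla_\mu f_\mu/f_\mu$. Let $\mathcal N$ be the set of $\mu$ for which $m_\mu$ is entire. On a circle avoiding the zeros of $f_{\mu_0}$, the function $m_\mu$ depends continuously on $\mu$ near $\mu_0$. By the maximum principle, $\mathcal N$ is closed and $m_\mu(z)$ is jointly continuous on $\mathcal N\times\mathbb C$.

Suppose that $\mathcal N$ contains a ball. Integrating $\nabla_\mu\log f_\mu$ along a segment in the ball gives $f_{\mu'}=f_\mu e^G$, with $G$ entire. As $e^G$ has finite order, $G$ is a polynomial.

The constant $A$ does not depend on $\mu$, so $G(y)=o(y)$ as $y\to+\infty$. Hence $G$ is constant and $f_{\mu'}=f_\mu$. This is impossible throughout a ball, because $\mathrm E\,Y$ is a polynomial of degree $n$ in $\mu$. ◊

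**Remark:** The example in Case 4 also has $\tau>0$. Splitting the noise, write $f=f_1*f_2$, where $f_1$ and $f_2$ are Gaussian smoothings of the densities of $\xi_1^4$ and $-\xi_2^2$. These explicit densities give $f_1'\ge-Cf_1$ and $f_2'\le Cf_2$, so $|f'|\le Cf$. By (7), $f(x+\zeta)/f(x)$ is bounded on $|\zeta|\le1$, uniformly in $x$. It therefore has no zero in some fixed disc.

# 3 Green Functions of Expanding Intervals

We now construct a function $u_d$ which measures how large a polynomial of degree $d$ and unit norm can be at a complex point. Throughout this section we are in one of Cases 1–4.

## 3.1 Construction

Let $S_t\equiv[-l_t,L_t]$, $t\ge0$, be a continuous increasing family of intervals with $1\le l_t\le L_t$ and $l_t\to\infty$. Let $g_t$ be the Green function of $\mathbb C\setminus S_t$ with pole at infinity, extended by zero on $S_t$.

The explicit formula for $g_t$, whose gradient has length $|(z+l_t)(z-L_t)|^{-1/2}$, yields

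$$g_t(y)=2\,\mathrm{arsinh}\sqrt{\mathrm{dist}(y,S_t)/(L_t+l_t)},\qquad y\in\mathbb R; \tag{11}$$

$$|g_t(z)-g_t(z')|\le C\sqrt{|z-z'|/L_t}; \tag{12}$$

$$\partial_\eta g_t(z)=\mathrm{Re}\,[(z+l_t)(L_t-z)]^{-1/2},\qquad x\in S_t,\ \eta>0. \tag{13}$$

The root in (13) has argument in $[-\pi/4,\pi/4]$. The level curves of $g_t$ are ellipses. Thus $g_t$ increases with $|\eta|$, and with the distance from $x$ to the midpoint of $S_t$. That midpoint is non-negative.

Define

$$u_d(z)\equiv\int_0^dg_t(z)\,dt,\qquad Q(y)\equiv\int_0^\infty g_t(y)\,dt\quad(y\in\mathbb R),\qquad W_d\equiv\int_0^d\frac{dt}{\sqrt{L_t}}.$$

The function $u_d$ is continuous and subharmonic on $\mathbb C$, and harmonic off $S_d$. It differs from $d\log|z|$ by a bounded function near infinity, and it **equals $Q$ on $S_d$**.

## 3.2 Lemma (Choice of the Intervals)

*The intervals can be chosen so that $2Q(y)\sim I(y)$ as $y\to\pm\infty$, and*

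$$\int_0^d\frac{dt}{\sqrt{l_tL_t}}\sim T_d; \tag{14}$$

$$T_t=O(l_t),\qquad T_t^{n/2}=o(L_t),\qquad\log W_t=O(T_t)\qquad(t\to\infty); \tag{15}$$

$$\int_{\{t:\,2x\notin S_t\}}\frac{dt}{\sqrt{L_t}}=o(I(x))\qquad(|x|\to\infty). \tag{16}$$

**Proof:** We give formulas for $t\ge t_0$, with $t_0$ large, and put $S_t\equiv S_{t_0}$ for $t<t_0$. The initial segment affects $Q(y)$ only by $O(\log|y|)$.

**Step I.** In Case 2 we have $A\le B$. Put

$$\lambda_0\equiv\frac{2\pi}{A+B},\qquad\vartheta\equiv\frac{\pi A}{2(A+B)},\qquad L_t\equiv\lambda_0t\cot\vartheta,\qquad l_t\equiv\lambda_0t\tan\vartheta.$$

If these formulas were used for all $t>0$, then for $y>0$ we would have

$$Q'(y)=\int_{\{L_t<y\}}\frac{dt}{\sqrt{(y-L_t)(y+l_t)}}=\frac{2\vartheta}{\lambda_0}=\frac A2.$$

For $y<0$ the same calculation gives $-Q'(y)=(\pi-2\vartheta)/\lambda_0=B/2$. Since $\sqrt{l_tL_t}=\lambda_0t$, (14) follows.

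**Step II.** In the other cases put

$$(L_t,w_t)\equiv\Big(\frac{4t}A,\ \sqrt{At}\Big)\ \text{ if }n=2,\qquad(L_t,w_t)\equiv\Big(\frac{4\pi^2t^2}{A^2},\ \frac{A\log t}{2\pi}\Big)\ \text{ if }n=4,$$

so that $dw_t=dt/\sqrt{L_t}$. Define $l_t$ by $w_t=k\,l_t^{\alpha-1/2}$. Then $l_t=o(L_t)$.

As $y\to+\infty$, we may omit $l_t$ from the denominator in (11). Omitting it gives an upper bound, and restricting to $L_t\ge\varepsilon y$, with $\varepsilon$ small, gives the matching lower bound. Writing $t(L)$ for the inverse of $t\mapsto L_t$ and integrating by parts,

$$Q(y)\sim\int_0^y\frac{t(L)\,dL}{L\sqrt{1-L/y}}=\frac A2\,y^{2/n}.$$

On the left, use $\mathrm{arsinh}\,v\le v$ for an upper bound, and restrict to $\varepsilon s\le l_t\le s$ for a lower bound. As $s\to\infty$ this gives

$$Q(-s)\sim2\int_{\{l_t<s\}}\sqrt{s-l_t}\ dw_t\sim\int_0^s\frac{k\,l^{\alpha-1/2}}{\sqrt{s-l}}\,dl=\frac B2\,s^\alpha.$$

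Up to an additive constant, the integral in (14) is

$$\int_{t_0}^d\frac{dw_t}{\sqrt{l_t}}=k\,(\alpha-\tfrac12)\int_{l_{t_0}}^{l_d}l^{\alpha-2}\,dl.$$

Substituting for $l_d$ gives the entries of the table. Note that $k=4B/3\pi$ when $\alpha=2$, and $k=B/\pi$ when $\alpha=1$.

**Step III.** In all four cases $W_t\asymp l_t^{\alpha-1/2}$. Also $T_t\asymp l_t^{\alpha-1}$ if $\alpha>1$, and $T_t\asymp\log l_t$ if $\alpha=1$. Together with the formulas for $L_t$, this gives (15).

For $x<0$, the integral in (16) is $O(|x|^{\alpha-1/2})$. For $x>0$, it is $O(\sqrt x)$ if $n=2$, and $O(\log x)$ if $n=4$. ◊

From now on $T_d$ denotes the integral in (14). This does not change the meaning of (5).

## 3.3 Lemma (Bounds for $u_d$)

*(i) $u_d(z)/T_d\to|\eta|$, uniformly on compact sets.*

*(ii) For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $d$, all $x$, and $|\eta|\le1$,*

$$u_d(z)\le\tfrac12(1+\varepsilon)I(x)+2|\eta|T_d+C_\varepsilon.$$

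*(iii) For each $b>0$ there is $K\ge b$ with the following property. For every $x_1\ge1$, we have $u_d\ge(b-o(1))T_d$ as $d\to\infty$, uniformly on*

$$\{x\le x_1,\ |\eta|\ge b\}\ \cup\ \{x\ge x_1,\ |\eta|\ge Kx^\beta\},$$

*where $\beta$ is as in Lemma 2.4.*

**Proof: (i)** By (13), $g_t(z)=(1+o(1))|\eta|/\sqrt{l_tL_t}$ as $t\to\infty$, uniformly on compact sets. Integrate, and use $T_d\to\infty$.

**(ii)** If $2x\in S_t$, then (13) gives $g_t(z)\le2|\eta|/\sqrt{l_tL_t}$. For the other $t$, (12) gives $g_t(z)\le g_t(x)+C/\sqrt{L_t}$. Integrate, and use (16) and $2Q\sim I$.

**(iii)** On the first set, the monotonicity of $g_t$ reduces us to $0\le x\le x_1$, $\eta=b$, where (i) applies.

For the second set, choose $M$ with $AM^{2/n}>2b$, and put $x_d\equiv MT_d^{n/2}$. By (15), $x_d\in S_d$ for large $d$. Hence for $x\ge x_d$,

$$u_d(z)\ge u_d(x_d)=Q(x_d)\ge bT_d.$$

It remains to consider $1\le x\le x_d$ and $\eta=Kx^\beta$. Define $d'$ by $T_{d'}=T_d/2$, and let $t\in[d',d]$. For large $d$, (15) gives

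$$x\le L_t,\qquad x\le Cl_t^{n/2},\qquad\eta\le l_t,$$

with $C$ independent of $K$. The middle inequality implies $x+2l_t\le Cx^{2\beta}l_t$, both for $n=2$ and for $n=4$. By (13),

$$g_t(z)\ge\frac{Kx^\beta}{2\sqrt{(x+2l_t)L_t}}\ge\frac{cK}{\sqrt{l_tL_t}},$$

with $c$ independent of $K$. Thus $u_d(z)\ge cKT_d/2$, and it suffices to take $K\ge2b/c$. ◊

# 4 The Rate of Convergence

## 4.1 An Extension Theorem

We use the one-dimensional case of the theorem of Ohsawa and Takegoshi [14]. There is an absolute constant $C$ such that, for every continuous subharmonic function $\varphi$ on $\mathbb C$ and every $z\in\mathbb C$, some entire function $R$ satisfies

$$R(z)=1,\qquad\int_{\mathbb C}\frac{|R(\zeta)|^2e^{-\varphi(\zeta)}}{(1+|\zeta-z|^2)^2}\,d^2\zeta\le Ce^{-\varphi(z)}. \tag{17}$$

## 4.2 Theorem (Sharp Exponent)

*Let $Y$ be given by (2), with a sensor in one of Cases 1–4, and let $X$ be a polynomial in $(\xi,\xi_0)$. Then $e_d\to0$, and*

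$$\lim_{d\to\infty}\frac{-\log e_d}{T_d}=\tau\in[0,\infty].$$

**Proof: Step I.** We first bound the growth of polynomials. Fix $\varepsilon\in(0,1)$, put $v\equiv(1+\varepsilon)u_d$, and let $P\ne0$ have degree at most $d$.

The function $\log|P|-v$ is subharmonic off $S_d$ and tends to $-\infty$ at infinity. It therefore attains its maximum at some $y_0\in S_d$.

Put $\delta\equiv(1+W_d)^{-2}$. By (12), $v$ varies by at most $C$ on the disc of radius $\delta$ about $y_0$, so $|P|\le C|P(y_0)|$ there. By Cauchy's estimate, $|P|\ge|P(y_0)|/2$ on a subinterval of $S_d$ of length $c\delta$ containing $y_0$.

On $S_d$ we have $f\ge c_\varepsilon e^{-2v}$, by (8) and Lemma 3.2. Integrating over the subinterval bounds $|P(y_0)|e^{-v(y_0)}$, and so

$$|P(z)|\le C_\varepsilon(1+W_d)\,\|P\|\,e^{(1+\varepsilon)u_d(z)},\qquad z\in\mathbb C. \tag{18}$$

**Step II.** We prove the lower bound for $e_d$. Suppose that $b>\tau$, and that $e_d\le e^{-bT_d}$ along a sequence $d\to\infty$. Let $P_d$ be the best approximation, so that $\|P_d\|\le\|m\|$, and put

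$$\Phi_d(z)\equiv\int_0^z(h-fP_d)(\zeta)\,d\zeta.$$

On the real axis, $|\Phi_d|\le\mathrm E|m(Y)-P_d(Y)|\le e_d$. On any fixed disc $|z|\le r$, (18), (15) and Lemma 3.3(i) give

$$T_d^{-1}\log|\Phi_d(z)|\le C_1+(1+\varepsilon)|\eta|+o(1),$$

where $C_1$ depends on neither $r$ nor $\varepsilon$.

Let $\chi_r$ be the harmonic measure of the arc in the upper half-disc of radius $r$. By the maximum principle, in that half-disc

$$T_d^{-1}\log|\Phi_d(z)|\le-b+(1+\varepsilon)\eta+(b+C_1)\chi_r(z)+o(1).$$

There is a pole $z_0$ with $0<\mathrm{Im}\,z_0<b$. Since $\chi_r\to0$ locally uniformly as $r\to\infty$, we can choose $\varepsilon$ and $r$ so that the right side is eventually below a negative constant near $z_0$. Then $\Phi_d$, and hence $h-fP_d$, tends to zero uniformly near $z_0$.

Consequently $P_d\to m$ uniformly on a small circle about $z_0$ which avoids the zeros of $f$. It follows that $\oint(z-z_0)^jm(z)\,dz=0$ for all $j\ge0$, which is impossible at a pole. Thus $\limsup(-\log e_d)/T_d\le\tau$.

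**Step III.** Next we construct polynomials which nearly attain (18). Apply (17) with $\varphi\equiv2(1-\varepsilon)u_d$, and call the resulting function $R_z$. The sub-mean inequality on discs of radius $\varepsilon$ gives

$$|R_z(\zeta)|\le C_\varepsilon(2+|\zeta|)^2(2+|z|)^2\exp\Big\{(1-\varepsilon)\Big[\sup_{|\zeta'-\zeta|\le\varepsilon}u_d(\zeta')-u_d(z)\Big]\Big\}.$$

In particular $R_z$ is a polynomial of degree at most $d+2$.

Now take $\zeta$ real, and apply Lemma 3.3(ii) and (8). Since $(1-\varepsilon)(1+\varepsilon)<1$, we obtain, for each fixed polynomial $\Pi$,

$$\|\Pi R_z\|\le C_{\varepsilon,\Pi}\,(2+|z|)^2\exp\{2\varepsilon T_d-(1-\varepsilon)u_d(z)\}. \tag{19}$$

Because $R_z(z)=1$, the function $y\mapsto\Pi(y)(1-R_z(y))/(z-y)$ is a polynomial. Writing $\mathcal P_j$ for the polynomials of degree at most $j$, we conclude that

$$\mathrm{dist}\Big(\frac{\Pi}{z-\cdot}\,,\ \mathcal P_{d+1+\deg\Pi}\Big)\le\frac{\|\Pi R_z\|}{|\eta|}. \tag{20}$$

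Take $\Pi=1$, fix a non-real $z$, and choose $\varepsilon$ small. By Lemma 3.3(i), the right side of (20) tends to zero. The kernels $1/(z-\cdot)$ span a dense subspace of $L^2(f)$, by the Stieltjes inversion formula. Hence the polynomials are dense, and $e_d\to0$.

**Step IV.** We prove the upper bound for $e_d$. There is nothing more to prove if $\tau=0$, so let $0<b<\tau$. Take $K$ from Lemma 3.3(iii), take $x_1\equiv x_K$ from Lemma 2.4, and put

$$\Omega\equiv\{|\eta|\le b\}\cup\{x\ge x_1,\ |\eta|\le Kx^\beta\}.$$

By Lemmas 2.3 and 2.4, $m$ is holomorphic on $\Omega$ and has polynomial growth there. The point $2ib$ lies outside $\Omega$. With $\Pi(z)\equiv(z-2ib)^N$ and $N$ large, Cauchy's formula gives

$$m(y)=\frac1{2\pi i}\int_{\partial\Omega}\frac{m(z)}{\Pi(z)}\,\frac{\Pi(y)}{z-y}\,dz,\qquad y\in\mathbb R.$$

We may also assume that $(2+|z|)^2|m/\Pi|$ is integrable on $\partial\Omega$.

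On $\partial\Omega$ we have $|\eta|\ge b$ and $u_d\ge(b-o(1))T_d$. Project the integral onto the orthogonal complement of $\mathcal P_{d+1+N}$, and apply Minkowski's inequality with (19) and (20):

$$e_{d+1+N}\le C\exp\big\{-\big[(1-\varepsilon)b-2\varepsilon-o(1)\big]T_d\big\}.$$

Since $T_{d+1+N}\sim T_d$, letting $\varepsilon\to0$ and $b\to\tau$ completes the proof. ◊

## 4.3 Corollary (Quadratic Forms in Normal Vectors)

*In the model (1), let $V$ be scalar with $\mathrm{Var}(V|U)>0$. Put $\Sigma\equiv\mathrm{Var}(U)$, and suppose that $\Theta\equiv\Sigma^{1/2}\theta\,\Sigma^{1/2}$ is non-zero. If $\mathrm E[X|Y]$ is not affine in $Y$, then $0<\tau<\infty$, and the following hold.*

*(i) If $\Theta$ is indefinite, with extreme eigenvalues $\theta_+$ and $-\theta_-$, then*

$$e_d=d^{-\kappa+o(1)},\qquad\kappa\equiv\frac\tau{4\pi}\Big(\frac1{\theta_+}+\frac1{\theta_-}\Big).$$

*(ii) If $\Theta$ is semi-definite, with spectral radius $\theta_+$, and $s^2\equiv\mathrm{Var}(V\mid\Sigma^{1/2}\theta U)$, then*

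$$e_d=\exp\Big\{-(\tau+o(1))\Big(\frac{9d}{8\pi\theta_+s^2}\Big)^{1/3}\Big\}.$$

*The affine exception cannot occur if $\lambda=0$ and $\mathrm{Cov}(Z,V)\ne0$.*

**Proof:** Write $U=\Sigma^{1/2}\xi$, adding further coordinates to $\xi$ if $Z$ requires them. In (ii), the second normalization of Section 1.2 replaces $\sigma^2$ by $s^2$. Now apply Proposition 2.5(i) and (iii), Theorem 4.2, and (4).

For the last assertion, $\mathrm{Cov}(X,Y)=\mathrm{Cov}(Z,V)\ne0$, so an affine $m$ would have non-zero slope. But $X$ is Normal, so $m(Y)$ has exponential moments of all orders by Jensen's inequality. By (3) and (8), $Y$ does not. ◊

# 5 Error Floors

In Case 5 the bound (18) is replaced by one which does not depend on the degree. The next lemma is Krein's argument, with the dependence on the weight made explicit.

## 5.1 Lemma

*Assume Case 5. Let $D\ge1$, and let $\tilde f$ be a density with $\log(1/\tilde f)\le D(1+I)$ on $\mathbb R$. For each $r$ there is $C_r$, depending only on $r$ and $I$, such that every polynomial $P$ satisfies*

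$$\sup_{|z|\le r}|P(z)|\le e^{C_rD}\,\|P\|_{L^2(\tilde f)}.$$

**Proof:** Suppose first that $n\le4$, so that $I(y)\le C(1+|y|^a)$ for some $a<1$. For non-real $z$, let $\nu_z$ be the Poisson measure on $\mathbb R$. Its density is at most $1/(\pi|\eta|)$. By the Poisson inequality and Jensen's inequality,

$$2\log|P(z)|\le\log\int|P|^2\tilde f\,d\nu_z+\int\log(1/\tilde f)\,d\nu_z.$$

Since $a<1$, the last integral is at most $CD(1+|z|^a)$. Thus

$$|P(z)|\le|\eta|^{-1/2}e^{C_rD}\|P\|_{L^2(\tilde f)},\qquad|z|\le r+1.$$

Averaging over unit discs removes the locally integrable factor $|\eta|^{-1/2}$.

If $n\ge5$, apply this argument to the polynomial $vP(v^2)$ and the weight $\tilde f(v^2)/(1+|v|)$. The exponent is now $a=4/n<1$, and the norm is at most $\|P\|_{L^2(\tilde f)}$. The maximum principle turns the resulting bound into one for $P$. ◊

## 5.2 Theorem (Floor and Its Size)

*Let the sensor belong to Case 5.*

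*(i) In the model (2), if $m$ has a pole, then $\inf_de_d>0$. This holds for $X=\psi(\xi)$, and for the state itself at an open dense set of prior means.*

*(ii) Let $X\equiv\psi(\gamma\xi)$ and $Y\equiv X+\gamma\sigma\xi_0$. There are $c,C>0$, depending only on $\psi$ and $\sigma$, such that for all sufficiently small $\gamma>0$,*

$$e^{-C/\gamma^2}\le\inf_de_d\le e^{-c/\gamma^2}.$$

*The upper bound is attained with $d$ of order $\gamma^{-2}$.*

**Proof: Step I.** By (8), Lemma 5.1 applies to $f$. If $e_d\to0$, the best approximations form a Cauchy sequence in $L^2(f)$, and so converge uniformly on compact subsets of $\mathbb C$. Their limit is entire and equals $m$ on $\mathbb R$. With Proposition 2.5(ii) and (iv), this proves (i).

**Step II.** For (ii) we may assume $\psi(0)=0$. The density of $Y$ is

$$f_\gamma(z)=c_0\gamma^{-p-1}\int e^{-H(u,z)/\gamma^2}du.$$

By Laplace's principle, $\gamma^2\log f_\gamma\to-I$ on $\mathbb R$. Formula (7), and the small ball used in Lemma 2.2, give

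$$|f_\gamma(z)|\le C\gamma^{-1}e^{\eta^2/2\sigma^2\gamma^2},\qquad\log(1/f_\gamma(y))\le C\gamma^{-2}(1+I(y)). \tag{21}$$

We claim that, for some fixed $r\ge1$, the function $f_\gamma$ has a zero in $|z|<r$ for all small $\gamma$.

Otherwise, along a sequence $\gamma\to0$, the functions $\gamma^2\log f_\gamma$ are holomorphic on discs which exhaust $\mathbb C$. Their real parts are at most $|z|^2/2\sigma^2+o(1)$, and their values at 0 converge. By the Borel–Carathéodory inequality, a subsequence converges to a polynomial. This polynomial equals $-I$ on $\mathbb R$, contrary to (3), since $0<2/n<1$.

**Step III.** Let $P$ be the best approximation of any degree $d$, and put $F\equiv f_\gamma\,(m-P)$. This function is entire. By (21), Lemma 5.1, and (10) with $\gamma\sigma$ in place of $\sigma$, we have $|F|\le e^{C/\gamma^2}$ on $|z|\le4r$.

As before, the primitive $\int_0^zF$ is bounded by $e_d$ on the real axis. Apply the two-constants theorem to this primitive in the disc $|z|<4r$ slit along $[-1,1]$, and then apply Cauchy's estimate. For some fixed $a\in(0,1)$,

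$$|F(z)|\le e_d^{\,a}\,e^{C/\gamma^2},\qquad|z|\le2r.$$

We use the following consequence of Cartan's minimum modulus theorem (Levin [12], Chapter I, Theorem 11). If $G$ is entire, $G(0)=1$, and $|G|\le M$ on $|z|\le4er$, then $|G|\ge M^{-C}$ on some circle $|z|=r'$ with $r\le r'\le2r$. Here $C$ is absolute.

Applied to $f_\gamma/f_\gamma(0)$, this gives a circle on which $|f_\gamma|\ge e^{-C/\gamma^2}$. By (10) and the argument principle, $(2\pi i)^{-1}\oint(m-P)\,dz$ is $\sigma^2\gamma^2$ times the number of zeros of $f_\gamma$ inside the circle. By Step II,

$$\sigma^2\gamma^2\le\frac1{2\pi}\Big|\oint\frac F{f_\gamma}\,dz\Big|\le e_d^{\,a}\,e^{C/\gamma^2}.$$

This proves the lower bound, uniformly in $d$.

**Step IV.** For the upper bound, we first show that $m$ is bounded on a fixed disc. We have $H(u,0)\ge|u|^2/2$ and $H(0,0)=0$. For small complex $z$, the polynomial $H(\cdot,z)$ therefore has a non-degenerate complex critical point $u(z)=O(|z|)$.

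Deform the domain of integration by $u\mapsto u+\chi(u)u(z)$, where $\chi$ is a cut-off function equal to 1 on a small fixed ball about 0. For small $z$, the real part of $H-H(u(z),z)$ is at least $|u|^2/4$ on the deformed domain. Laplace's method now gives $m(z)\to\psi(u(z))$ as $\gamma\to0$, uniformly on some disc $|z|\le2r_0$.

Let $P$ be the Taylor polynomial of $m$ at 0, of degree $d$. Cauchy's estimates give

$$|m(y)-P(y)|\le C(|y|/r_0)^d+|m(y)|\,1_{\{|y|>r_0\}},\qquad y\in\mathbb R.$$

Gaussian moment bounds give $(\mathrm E|Y|^{2d})^{1/2d}\le C\sum_{j=1}^n(\gamma\sqrt d)^j$. This is at most $r_0/2$ when $d=\lfloor c_1\gamma^{-2}\rfloor$ with $c_1$ small, and then $\mathrm P(|Y|>r_0)\le4^{-d}$.

Since $\mathrm E|m(Y)|^4\le\mathrm E|X|^4\le C$, the Cauchy–Schwarz inequality yields $e_d\le C\,2^{-d/2}$. ◊
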